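\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}

\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Limits on Non-Interactional Coupling in Rings of Contracting Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Identical contracting nodes on a bidirectional ring synchronize if every link carries the same positive definite coupling matrix in both directions. We determine how far this condition can be relaxed. Suppose that the average of the two matrices on each link is within \(\kappa\) of the identity, where \(0<\kappa<1\) is fixed. We prove that the total asymmetry tolerated by all such rings of \(N\) nodes, in all node dimensions, has exact order \(N^{-\delta}\) as \(N\to\infty\), where \(\delta=(1-\sqrt{1-\kappa^2})/2\). The matching counterexamples have one asymmetric link, symmetric positive definite coupling matrices, and linear nodes of dimension \(O(\log^2N)\). If the averages are only bounded below by the identity, the threshold for one asymmetric link is exactly \(2\sqrt3N/((N-1)\sqrt{N-2})\). This threshold is already sharp for planar nodes, including Duffing van der Pol oscillators with suitable frequency and coupling strength.
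\end{abstract}

\maketitle

\begin{quotation}
A link between two oscillators is called interactional if each acts on the other through the same matrix. Many synchronization theorems assume this property, although a physical link has it only approximately. We show that a long ring can be very sensitive to the error. If the links are allowed to differ from one another by any fixed small amount, and the nodes may have sufficiently many state variables, then an arbitrarily small asymmetry on a single link can destroy synchronization. We find the exact power of the ring length at which this becomes possible.
\end{quotation}

\section{Introduction}

Contraction theory\cite{lohmiller} proves synchronization by showing that distances between trajectories shrink. Wang and Slotine\cite{wang} applied it to networks with matrix couplings. In particular, a bidirectional ring of identical contracting nodes synchronizes if its couplings are \textit{interactional} and have positive definite symmetric parts. Zhang, Asadi-Zeydabadi, and Tagg proposed to replace the interactional condition by a Schur complement inequality on each link (Theorem 3.4 of Ref.~\onlinecite{zhang}). We observe in Proposition~\ref{prop:schur} that this inequality forces the link to be interactional. It therefore remains to find out how much asymmetry a theorem of this kind can allow.

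Some restriction is needed, since Tuna\cite{tuna} gave a matrix-weighted network that fails to synchronize once the two directions of its links differ. Kastendiek, Niehues, and Hellmann\cite{kastendiek} split a matrix-weighted Laplacian into undirected and skew parts and derived sufficient stability conditions from a Rayleigh ratio of the two. Margins for the perturbation of one edge are known for scalar consensus\cite{zelazo,mukherjee}. Tegling, Bamieh, and Sandberg\cite{tegling} studied the loss of higher-order consensus in large networks, including lattices that are asymmetric at every site. To our knowledge, the worst-case effect of one asymmetric link among unequal matrix couplings has not been determined.

We determine it in two settings. In the first, the \textit{mean coupling} of each link, which is the average of its two matrices, lies within \(\kappa\in(0,1)\) of the identity in the spectral norm. Put
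\begin{equation}\label{eq:delta}
p=\sqrt{1-\kappa^2},\qquad \delta=\frac{1-p}{2}.
\end{equation}
Theorem~\ref{thm:positive} shows that a total asymmetry of \(cN^{-\delta}\), distributed over the links in any way, preserves global exponential synchronization of all contracting nodes, linear or not. Theorem~\ref{thm:negative} shows that, for large \(N\), an asymmetry of \(CN^{-\delta}\) on one link can destroy it. Here \(c\) and \(C\) depend only on \(\kappa\). The counterexample uses nodes of dimension \(O(\log^2N)\), and we do not determine the tolerance in this setting when the dimension is fixed.

In the second setting, the mean couplings are only bounded below by the identity, and one link is asymmetric. Theorem~\ref{thm:exact} gives the exact threshold for every \(N\geqslant3\),
\begin{equation}\label{eq:epsN}
\varepsilon_N=\frac{2\sqrt3\,N}{(N-1)\sqrt{N-2}}\sim\sqrt{\frac{12}{N}},
\end{equation}
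with counterexamples whose nodes are planar.

The usual Lyapunov function, the variance of the node states, gives the sufficient part of (\ref{eq:epsN}). It cannot certify more, even when all mean couplings equal the identity. To reach the exponent \(\delta<1/2\), we combine the variances of nested arcs with weights for which the estimates telescope exactly. Two ideas are borrowed from the regularity theory of elliptic and parabolic systems. One is the use of power weights adapted to the spread of the coefficients\cite{koshelev}. The other is to build a counterexample from a self-similar solution and to choose the coefficient matrices afterwards\cite{degiorgi,mooney}.

Section~\ref{sec:ring} sets up the problem. Section~\ref{sec:main} proves the three main theorems, and Section~\ref{sec:vdp} treats van der Pol (vdP) and Duffing van der Pol (DvdP) oscillators. The propositions and lemmas are proved in the appendices.

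We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the spectral norm, \(M_s=(M+M^T)/2\), and \(J_f\) for the Jacobian of \(f\). The symbols \(\succ\) and \(\succeq\) refer to definiteness and semi-definiteness. The letters \(c,C\) denote positive constants that depend only on \(\kappa\) and may change from line to line.

\section{Contracting Nodes on a Ring}\label{sec:ring}

Consider \(N\geqslant3\) nodes \(x_j\in\R^n\), with subscripts taken modulo \(N\), governed by
\begin{equation}\label{eq:ring}
\dot x_j=f(x_j)+A_{j+1,j}(x_{j+1}-x_j)+A_{j-1,j}(x_{j-1}-x_j),
\end{equation}
where \(f\) is continuously differentiable. If \((J_f)_s\preceq\gamma I\) on \(\R^n\), then
\begin{equation}\label{eq:onesided}
(x-y)\cdot(f(x)-f(y))\leqslant\gamma|x-y|^2,
\end{equation}
and solutions exist for all \(t\geqslant0\). The nodes are \textit{contracting} if this bound on \(J_f\) holds with some \(\gamma<0\).

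\begin{definition}
A solution of (\ref{eq:ring}) synchronizes if \(x_j(t)-x_k(t)\to0\) for all \(j,k\). The ring is completely synchronized if every solution synchronizes.
\end{definition}

Link \(j\) joins nodes \(j\) and \(j+1\). Its \textit{mean coupling} and its \textit{asymmetry} are
\[
S_j=\tfrac12(A_{j+1,j}+A_{j,j+1}),\qquad E_j=\tfrac12(A_{j+1,j}-A_{j,j+1}).
\]
The link is interactional if \(E_j=0\). Asymmetry thus refers to the two directions of a link, and it can be present when both matrices are symmetric. Define
\[
d_j=x_{j+1}-x_j,\qquad F_j=S_jd_j,\qquad h_j=E_jd_j+E_{j-1}d_{j-1}.
\]
We call \(F_j\) the \textit{flux} and \(h_j\) the \textit{source}. Equation (\ref{eq:ring}) becomes
\begin{equation}\label{eq:flux}
\dot x_j=f(x_j)+F_j-F_{j-1}+h_j.
\end{equation}

Let \(\bar x\) be the mean state and \(W=\sum_j|x_j-\bar x|^2\). Summation by parts, (\ref{eq:onesided}), and the spectral gap of the cycle give the standard inequalities
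\begin{equation}\label{eq:variance}
\tfrac12\dot W\leqslant\gamma W-\sum_jF_j\cdot d_j+\sum_j(x_j-\bar x)\cdot h_j,
\qquad
\sum_j|d_j|^2\geqslant4\sin^2\!\Big(\frac\pi N\Big)W.
\end{equation}

The following proposition concerns the hypothesis of Theorem 3.4 of Ref.~\onlinecite{zhang}. The inverse in that hypothesis is read as the inverse of the symmetric part, as the Schur complement argument given there requires.

\begin{proposition}\label{prop:schur}
Let \(P,Q\) be the two matrices of a link, in either order. If \(P_s\succ0\) and \(Q_s-\frac14(Q+P^T)(P_s)^{-1}(P+Q^T)\succeq0\), then \(P=Q\).
\end{proposition}

In contrast, one asymmetric link is harmless when the mean couplings are all equal.

\begin{proposition}\label{prop:equal}
Suppose that \((J_f)_s\preceq0\), that \(S_j=S\) for all \(j\) with \(S_s\succ0\), and that \(E_j=0\) for \(j\neq0\). Then the ring is completely synchronized for every matrix \(E_0\).
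\end{proposition}

\begin{proof}
Both propositions are proved in Appendix~\ref{app:props}.
\end{proof}

In our counterexamples we choose the states, fluxes, and sources first. The next lemma then supplies the coupling matrices and the instability.

\begin{lemma}\label{lem:realize}
(a) If \(d,e\in\R^n\) and \(d\neq0\), some symmetric matrix of norm \(|e|/|d|\) maps \(d\) to \(e\).

(b) If \(F\cdot d>|d|^2\), some symmetric matrix \(S\succeq I\) maps \(d\) to \(F\).

(c) Let \(\Omega\) be skew-symmetric and \(\lambda>0\). Suppose that, at a configuration whose states are not all equal, the vector
\begin{equation}\label{eq:steady}
(\Omega-\lambda I)x_j+F_j-F_{j-1}+h_j
\end{equation}
does not depend on \(j\). Then, for \(f(x)=(\Omega-\lambda'I)x\), the linear system induced on the differences \(d_j\) has the eigenvalue \(\lambda-\lambda'\). In particular, the nodes \(f(x)=(\Omega-\frac\lambda2I)x\) are contracting, and the differences grow exponentially for almost every initial condition.
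\end{lemma}

\begin{proof}
See Appendix~\ref{app:realize}.
\end{proof}

\section{Complete Synchronization with Non-Interactional Couplings}\label{sec:main}

In the first two subsections, \(\kappa\in(0,1)\) is fixed and \(p,\delta\) are given by (\ref{eq:delta}). A common positive factor in all couplings can be removed by rescaling time.

\subsection{A Sufficient Condition}

We start with an inequality for a single link.

\begin{lemma}\label{lem:link}
Let \(0<q\leqslant p\) and \(r\geqslant1\), and let \(z,z'>0\) satisfy \(z'/z=(2r-q)/(2r+q)\). If \(u,u',F\in\R^n\), \(d=u'-u\), and \(|F-d|\leqslant\kappa|d|\), then
\[
F\cdot(z'u'-zu)\geqslant q^2\left(\frac{z'|u'|^2}{2r+1}-\frac{z|u|^2}{2r-1}\right)+\frac{p^2-q^2}{4}\,z'|d|^2.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:link}.
\end{proof}

\begin{theorem}\label{thm:positive}
There is \(c>0\), depending only on \(\kappa\), with the following property. Let \(N\geqslant3\), \(n\geqslant1\), and \((J_f)_s\preceq0\). If
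\[
\|S_j-I\|\leqslant\kappa\ \text{ for all }j,\qquad \sum_j\|E_j\|\leqslant cN^{-\delta},
\]
then the ring (\ref{eq:ring}) is completely synchronized, and the convergence is exponential.
\end{theorem}

\begin{proof}
\textit{Step 1: Nested arcs.} Put \(R=\lfloor(N-1)/2\rfloor\). For \(1\leqslant r\leqslant R+1\), let \(I_r\) be the set of nodes \(\{1-r,\dots,r\}\). The set \(I_{R+1}\) is the whole ring. If \(N\) is odd, nodes \(R+1\) and \(-R\) coincide and are counted once. If \(N\) is even, they are joined by link \(R+1\). Let \(m_r\) be the mean state on \(I_r\), and put
\[
U_r=\tfrac12\sum_{j\in I_r}|x_j-m_r|^2.
\]
For \(0<q\leqslant p\), define
\[
z_1=1,\qquad z_{r+1}=\frac{2r-q}{2r+q}\,z_r\quad(1\leqslant r\leqslant R),\qquad z_{R+2}=0,
\]
\[
V^{(q)}=\sum_{r=1}^{R+1}(z_r-z_{r+1})U_r.
\]
Since \(\log(z_r/z_{r+1})=q/r+O(r^{-3})\), we have \(cr^{-q}\leqslant z_r\leqslant Cr^{-q}\) for \(r\leqslant R+1\).

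Write \(\psi_j^{(q)}=\partial V^{(q)}/\partial x_j\). For \(j\in\{r,1-r\}\),
\begin{equation}\label{eq:psi}
\psi_j^{(q)}=\sum_{s=r}^{R+1}(z_s-z_{s+1})(x_j-m_s)
=z_r(x_j-m_r)-\sum_{s=r}^{R}z_{s+1}(m_{s+1}-m_s).
\end{equation}
The node dynamics cannot increase any \(U_r\), because
\[
\sum_{j\in I_r}(x_j-m_r)\cdot f(x_j)=\sum_{j\in I_r}(x_j-m_r)\cdot(f(x_j)-f(m_r))\leqslant0.
\]
Hence (\ref{eq:flux}) gives
\begin{equation}\label{eq:Vdot}
\dot V^{(q)}\leqslant-D^{(q)}+\sum_j\psi_j^{(q)}\cdot h_j,
\qquad
D^{(q)}=\sum_jF_j\cdot(\psi_{j+1}^{(q)}-\psi_j^{(q)}).
\end{equation}

\textit{Step 2: The dissipation.} We have \(|F_j-d_j|\leqslant\kappa|d_j|\) on every link. By (\ref{eq:psi}), link \(0\) contributes \(F_0\cdot d_0\geqslant(1-\kappa)|d_0|^2\) to \(D^{(q)}\). If \(N\) is even, link \(R+1\) contributes at least \((1-\kappa)z_{R+1}|d_{R+1}|^2\). For \(1\leqslant r\leqslant R\),
\begin{align*}
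\psi_{r+1}^{(q)}-\psi_r^{(q)}&=z_{r+1}(x_{r+1}-m_r)-z_r(x_r-m_r),\\
\psi_{-r}^{(q)}-\psi_{1-r}^{(q)}&=z_{r+1}(x_{-r}-m_r)-z_r(x_{1-r}-m_r).
\end{align*}
Apply Lemma~\ref{lem:link} with \(F=F_r\) and with \(F=-F_{-r}\). Links \(r\) and \(-r\) together contribute at least
\begin{equation}\label{eq:pair}
q^2\left(\frac{z_{r+1}P'_r}{2r+1}-\frac{z_rP_r}{2r-1}\right)+\frac{p^2-q^2}{4}z_{r+1}\big(|d_r|^2+|d_{-r}|^2\big),
\end{equation}
where
\[
P_r=|x_r-m_r|^2+|x_{1-r}-m_r|^2,\qquad P'_r=|x_{r+1}-m_r|^2+|x_{-r}-m_r|^2.
\]
The midpoint of \(x_{r+1}\) and \(x_{-r}\) equals \(m_r+k(m_{r+1}-m_r)\). Here \(k=r+1\), except that \(k=2R+1\) when \(r=R\) and \(N\) is odd. In both cases,
\[
P'_r-P_{r+1}=2(2k-1)|m_{r+1}-m_r|^2\geqslant2(2r+1)|m_{r+1}-m_r|^2.
\]
Also \(P_1=|d_0|^2/2\). By telescoping, the first terms of (\ref{eq:pair}) therefore sum to at least
\[
-\frac{q^2}{2}|d_0|^2+2q^2\sum_{r=1}^Rz_{r+1}|m_{r+1}-m_r|^2.
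\]
Link \(0\) absorbs the negative term, since \(1-\kappa-q^2/2\geqslant1-\kappa-p^2/2=(1-\kappa)^2/2\).

We now combine two exponents. Put
\[
V_0=V^{(p)}+N^{p^2-p}V^{(p^2)},
\]
and let \(\psi_j\) and \(D_0\) be the same combinations of the gradients and of the dissipations. Numbering the links by \(-N/2<j\leqslant N/2\), we have shown that
\begin{equation}\label{eq:D0}
D_0\geqslant c\Big(|d_0|^2+\sum_{r=1}^Rr^{-p}|m_{r+1}-m_r|^2+N^{p^2-p}\sum_j(1+|j|)^{-p^2}|d_j|^2\Big).
\end{equation}

\textit{Step 3: The gradient.} For \(r\leqslant N\) we have \(N^{p^2-p}r^{-p^2}\leqslant r^{-p}\). The links \(k\) with \(|k|<r\) connect \(I_r\), so (\ref{eq:psi}) gives, for \(j\in\{r,1-r\}\),
\[
|\psi_j|\leqslant Cr^{-p}\sum_{|k|<r}|d_k|+C\sum_{s=1}^Rs^{-p}|m_{s+1}-m_s|.
\]
By the Cauchy--Schwarz inequality and (\ref{eq:D0}),
\begin{equation}\label{eq:grad}
|\psi_j|^2\leqslant C\big(r^{(1-p)^2}N^{p-p^2}+N^{1-p}\big)D_0\leqslant CN^{2\delta}D_0.
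\end{equation}

\textit{Step 4: The sources.} Let \(V_k,D_k\) be obtained by centering this construction at link \(k\). Put \(e_k=\|E_k\|\) and \(\tau=\sum_ke_k\). If \(\tau=0\), the theorem follows from (\ref{eq:variance}). Otherwise let \(V=\sum_ke_kV_k\). By (\ref{eq:D0}),
\[
\sum_j|h_j|\leqslant2\sum_ke_k|d_k|\leqslant C\sum_ke_k\sqrt{D_k}.
\]
Together with (\ref{eq:Vdot}) and (\ref{eq:grad}), this yields
\[
\dot V\leqslant-\sum_ke_kD_k+CN^\delta\Big(\sum_ke_k\sqrt{D_k}\Big)^2
\leqslant-(1-C\tau N^\delta)\sum_ke_kD_k.
\]
Choose the constant in the theorem so that \(C\tau N^\delta\leqslant1/2\). Since \(0\leqslant U_r\leqslant U_{R+1}=W/2\), the function \(V\) lies between two positive multiples of \(W\). By (\ref{eq:D0}) and (\ref{eq:variance}), every \(D_k\) is at least a positive multiple of \(W\). Thus \(V\) and \(W\) decay exponentially.
\end{proof}

The proof uses \(f\) only through (\ref{eq:onesided}). It therefore also covers nodes driven by a common input, whose synchronous motion need not be an equilibrium.

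\subsection{A Matching Counterexample}

To satisfy \(\|S_j-I\|\leqslant\kappa\), we need the \textit{surplus}
\[
\kappa^2|d_j|^2-|F_j-d_j|^2
\]
to be nonnegative on every link. The surplus is additive over orthogonal components of the state, so a deficit in one component can be covered by the others. We will superpose planar components of many different widths, each of which adds to \(|d_0|^2\) and needs no source. They are rescaled copies of the following profile.

\begin{lemma}\label{lem:profile}
There is an even \(C^2\) function \(\Phi:\R\to\C\), smooth away from \(0\), such that
\begin{equation}\label{eq:decay}
|\Phi(t)|+|\Phi'(t)|+|\Phi''(t)|\leqslant Ce^{-c|t|},\qquad
|\Phi'''(t)|\leqslant C|t|^{p-1}e^{-c|t|},
\end{equation}
and such that \(\sigma=\kappa^2|\Phi''|^2-|\Phi+\ii\Phi''|^2\) satisfies
\begin{equation}\label{eq:B}
B(t):=\int_0^1\sigma(tu)\,u^{-p}\,du>0\qquad\text{for all }t\in\R.
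\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

\begin{theorem}\label{thm:negative}
There are \(C\) and \(N_0\), depending only on \(\kappa\), such that for every \(N\geqslant N_0\) some ring (\ref{eq:ring}) has the following properties.

1. The nodes are linear and contracting, of dimension \(n\leqslant C\log^2N\).

2. All coupling matrices are symmetric and positive definite, and \(\|S_j-I\|\leqslant\kappa\) for all \(j\).

3. Every link other than link \(0\) is interactional, and \(\|E_0\|\leqslant CN^{-\delta}\).

4. For almost every initial condition, the differences between the nodes grow exponentially.
\end{theorem}

\begin{proof}
Assume \(N\geqslant20\) and number the links by \(-N/2<r\leqslant N/2\). Put \(\lambda=2\cosh(1/N)-2\), so that \(0<\lambda\leqslant2N^{-2}\).

\textit{Step 1: A component of width \(\ell\).} Fix a smooth function \(\chi\) that equals \(1\) on \([-\frac1{10},\frac1{10}]\) and vanishes outside \([-\frac15,\frac15]\). For \(1\leqslant\ell\leqslant N\), define fluxes and states in \(\C\simeq\R^2\) by
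\begin{equation}\label{eq:mode}
F_r^\ell=\Phi(r/\ell)\,\chi(r/N),\qquad
x_r^\ell=\frac{F_r^\ell-F_{r-1}^\ell}{\lambda+\ii\ell^{-2}}.
\end{equation}
Then (\ref{eq:steady}) vanishes with no source, where \(\Omega\) is multiplication by \(-\ii\ell^{-2}\). Let \(s_r^\ell\) be the surplus of this component on link \(r\). It is zero for \(|r|>N/4\). We claim that
\begin{equation}\label{eq:approx}
|s_r^\ell-\sigma(r/\ell)|\leqslant C\big(\ell^{-p}e^{-c|r|/\ell}+\ell/N\big)\qquad(|r|\leqslant N/4).
\end{equation}
Indeed, with \(G(t)=\Phi(t)\chi(t\ell/N)\), the integral formula for a second difference gives
\[
d_r^\ell=\frac1{\ii+\lambda\ell^2}\int_{-1}^1(1-|u|)\,G''\Big(\frac{r+u}{\ell}\Big)\,du.
\]
Since \(G=\Phi\) for \(|t|\leqslant N/(10\ell)\), the bounds (\ref{eq:decay}) give \(|G-\Phi|+|G''-\Phi''|\leqslant C\ell/N\). Integrating the bound on \(\Phi'''\) gives
\[
|\Phi''((r+u)/\ell)-\Phi''(r/\ell)|\leqslant C\ell^{-p}e^{-c|r|/\ell}\qquad(|u|\leqslant1).
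\]
Finally, \(|(\ii+\lambda\ell^2)^{-1}+\ii|\leqslant\lambda\ell^2\leqslant2\ell/N\). Thus \(F_r^\ell\) and \(d_r^\ell\) differ from \(\Phi(r/\ell)\) and \(-\ii\Phi''(r/\ell)\) by at most the right side of (\ref{eq:approx}). All four quantities are bounded, so the claim follows.

\textit{Step 2: Averaging over widths.} Let \(1\leqslant L<N\), with \(L\) to be fixed below. On \([L,\infty)\), define
\[
g(\ell)=1-\Big(\frac L\ell\Big)^p+\frac{\log(\ell/L)}{\log N},\qquad
d\nu=g(\ell)\,\ell^{p-2}\,d\ell.
\]
The function \(g\) is increasing and \(g(L)=0\). A change of variables in (\ref{eq:B}) shows that
\[
\int_\ell^\infty\sigma(r/v)\,v^{p-2}\,dv=\ell^{p-1}B(r/\ell).
\]
Put \(\rho=\max\{|r|,L\}\). Integration by parts gives
\begin{equation}\label{eq:mainterm}
\int_L^\infty\sigma(r/\ell)\,d\nu
=\int_L^\infty B(r/\ell)\,\ell^{p-1}g'(\ell)\,d\ell
\geqslant c_1\Big(\frac{L^p}{\rho}+\frac{\rho^{p-1}}{\log N}\Big).
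\end{equation}
For the inequality we used \(B>0\), kept only the range \(\ell\geqslant\rho\), and bounded \(B\) below by its minimum on \([-1,1]\). The constant \(c_1>0\) depends only on \(\kappa\).

\textit{Step 3: Finitely many widths.} Let \(0<\theta\leqslant1\) and \(K=\lceil\theta^{-1}\log^2N\rceil\). Take a geometric progression \(L=\ell_0<\dots<\ell_K=N\), and put \(\nu_k=\nu([\ell_{k-1},\ell_k])\). Then \(\log(\ell_k/\ell_{k-1})\leqslant\theta/\log N\). By (\ref{eq:decay}) we have \(|t\sigma'(t)|\leqslant Ce^{-c|t|}\). Combining this with (\ref{eq:approx}), we obtain for \(\ell\in[\ell_{k-1},\ell_k]\) and \(|r|\leqslant N/4\)
\[
|s_r^{\ell_k}-\sigma(r/\ell)|\leqslant C\Big(\ell^{-p}+\frac\theta{\log N}\Big)e^{-c|r|/\ell}+\frac{C\ell}{N}.
\]
We integrate this against \(\nu\). On \([L,N]\) we have \(g\leqslant2\), and
\[
\int_L^\infty\ell^{-1-b}e^{-c|r|/\ell}\,d\ell\leqslant C\rho^{-b}\qquad\text{for }b=1\text{ and }b=1-p.
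\]
The term \(C\ell/N\) contributes at most \(CN^{p-1}\). So does the omitted range \(\ell>N\) in (\ref{eq:mainterm}), where \(\sigma\) is bounded and \(g(\ell)\leqslant2+\log(\ell/N)\). Therefore
\[
\sum_{k=1}^K\nu_ks_r^{\ell_k}\geqslant\frac{c_1L^p-C_1}{\rho}+(c_1-C_1\theta)\frac{\rho^{p-1}}{\log N}-C_1N^{p-1},
\]
where \(C_1\) depends on \(\kappa\) but not on \(L,\theta,N,r\). Fix \(L\geqslant1\) with \(c_1L^p\geqslant C_1+1\), and fix \(\theta=\min\{1,c_1/C_1\}\). For \(N>L\) we obtain
\begin{equation}\label{eq:surplus}
\sum_{k=1}^K\nu_ks_r^{\ell_k}\geqslant\frac1\rho-C_1N^{-2\delta}\qquad(|r|\leqslant N/4).
\end{equation}

\textit{Step 4: The component with a source.} One real component covers the remaining deficit. Put
\[
M=\frac{4\sqrt{C_1}}{\kappa}N^{-\delta},\qquad \phi_j=M\sinh\Big(\frac jN-\frac12\Big)\quad(0\leqslant j\leqslant N).
\]
Define, and extend periodically,
\[
x_j^*=\frac{\phi_j-\phi_{j-1}}{\lambda}\quad(1\leqslant j\leqslant N),\qquad
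F_0^*=0,\qquad F_j^*=\phi_j\quad(1\leqslant j\leqslant N-1).
\]
Let the source equal \(H=M\sinh\frac12\) at nodes \(0\) and \(1\), and zero elsewhere. Since \(H=\phi_N=-\phi_0\), the expression (\ref{eq:steady}) vanishes with \(\Omega=0\).

We have \(x_1^*=x_N^*\) and \(\phi_{j+1}-2\phi_j+\phi_{j-1}=\lambda\phi_j\). Hence \(d_j^*=F_j^*\) on every link, and the surplus of this component is \(\kappa^2|F_j^*|^2\geqslant0\). On the links with \(1\leqslant|r|\leqslant N/4\) it is at least \(\kappa^2M^2/16=C_1N^{-2\delta}\).

\textit{Step 5: The ring.} In \(\R\times\C^K\simeq\R^{2K+1}\), set
\[
x_j=\big(x_j^*,\sqrt{\nu_1}\,x_j^{\ell_1},\dots,\sqrt{\nu_K}\,x_j^{\ell_K}\big),
\]
and form \(F_j\) in the same way. Let \(\Omega\) be the direct sum of the skew-symmetric maps of the components. Then (\ref{eq:steady}) vanishes, with source \((H,0,\dots,0)\) at nodes \(0\) and \(1\).

By (\ref{eq:surplus}) and Step 4, the total surplus is nonnegative on every link \(r\neq0\). On link \(0\) it is at least \(1/L-C_1N^{-2\delta}\), which exceeds \(1/(2L)\) for large \(N\). Consequently,
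\[
|F_j-d_j|\leqslant\kappa|d_j|\ \text{ for all }j,\qquad |d_0|^2\geqslant\frac1{2L}.
\]
Lemma~\ref{lem:realize}(a) gives symmetric matrices \(S_j\) with \(S_jd_j=F_j\) and \(\|S_j-I\|\leqslant\kappa\), where we take \(S_j=I\) if \(d_j=0\). It also gives a symmetric \(E_0\) with
\[
E_0d_0=(H,0,\dots,0),\qquad \|E_0\|\leqslant\sqrt{2L}\,H\leqslant CN^{-\delta}.
\]
Put \(E_j=0\) for \(j\neq0\). For large \(N\) we have \(\|E_0\|<1-\kappa\), so all matrices \(S_j\pm E_j\) are positive definite. Lemma~\ref{lem:realize}(c) completes the proof.
\end{proof}

\begin{example}
Consider all rings of contracting nodes whose mean couplings are symmetric with eigenvalues in \([\frac25,\frac85]\). Here \(\kappa=\frac35\), and Theorems~\ref{thm:positive} and~\ref{thm:negative} show that the total asymmetry tolerated by the whole class has exact order \(N^{-1/10}\). For the interval \([\frac15,\frac95]\) the order is \(N^{-1/5}\). In general, \(\delta\sim\kappa^2/4\) as \(\kappa\to0\), and \(\delta\to\frac12\) as \(\kappa\to1\).
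\end{example}

\subsection{Mean Couplings Bounded Only from Below}

The criterion of Wang and Slotine puts no upper bound on the couplings. In that generality the threshold for one link can be found exactly.

\begin{lemma}\label{lem:poincare}
With \(\varepsilon_N\) as in (\ref{eq:epsN}), every configuration satisfies
\[
\varepsilon_N\,|d_0|\,|x_0+x_1-2\bar x|\leqslant\sum_j|d_j|^2.
\]
Equality holds for a real scalar configuration with \(\bar x=0\), \(d_0>0\), and \(x_0+x_1>0\).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:poincare}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let \(N\geqslant3\). Consider rings with \((S_j)_s\succeq I\) for all \(j\), \(E_j=0\) for \(j\neq0\), and \(\|E_0\|\leqslant\varepsilon\).

1. Suppose that \(\varepsilon\leqslant\varepsilon_N\) and that \((J_f)_s\preceq\gamma I\) with \(\gamma<4(1-\varepsilon/\varepsilon_N)\sin^2(\pi/N)\). Then every such ring is completely synchronized. This includes all contracting nodes, in every dimension.

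2. If \(\varepsilon>\varepsilon_N\), there is such a ring, with symmetric coupling matrices and linear contracting nodes in \(\R^2\), in which the differences grow exponentially for almost every initial condition.
\end{theorem}

\begin{proof}
By (\ref{eq:variance}) and Lemma~\ref{lem:poincare},
\[
\tfrac12\dot W\leqslant\gamma W-(1-\varepsilon/\varepsilon_N)\sum_j|d_j|^2,
\]
which proves the first statement.

For the second, write \(\nabla\xi_j=\xi_{j+1}-\xi_j\), and let \(\xi\) be the extremal configuration of Lemma~\ref{lem:poincare}. Put \(H_0=H_1=\varepsilon\nabla\xi_0\) and \(H_j=0\) otherwise, and let \(\bar H\) be the mean of \(H\). Since \(\varepsilon>\varepsilon_N\), we can choose \(\lambda>0\) so small that
\[
\vartheta:=\frac1N\sum_j\big(\xi_jH_j-\lambda\xi_j^2-(\nabla\xi_j)^2\big)>0.
\]
As \(\xi\) has mean zero, there are \(N\)-periodic real sequences \(X,G\) with
\[
X_j-X_{j-1}=\xi_j,\qquad G_j-G_{j-1}=\bar H-H_j+\lambda\xi_j.
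\]
After adding a constant to \(X\), we may assume that all \(X_j\) are positive.

Let \(Y\) be an \(N\)-periodic real sequence and \(\eta>0\), both to be chosen, and put \(y_j=Y_{j-1}-Y_j\). Define
\[
x_j=\begin{pmatrix}\xi_j\\ \eta y_j\end{pmatrix},\quad
F_j=\begin{pmatrix}G_j+Y_j\\ X_j/\eta-\lambda\eta Y_j\end{pmatrix},\quad
h_j=\begin{pmatrix}H_j\\0\end{pmatrix},\quad
\Omega=\frac1\eta\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Substitution shows that (\ref{eq:steady}) equals \((\bar H,0)^T\) for every \(j\). With \(t_j=Y_j/X_j\), we also find
\[
F_j\cdot d_j=G_j\nabla\xi_j+(Tt)_j-\lambda\eta^2Y_j\nabla y_j,
\]
where
\[
(Tt)_j=Y_j\nabla\xi_j+X_j\nabla y_j=X_jX_{j+1}(t_j-t_{j+1})+X_jX_{j-1}(t_j-t_{j-1}).
\]
The operator \(T\) is the Laplacian of a cycle with positive weights, so its range consists of all sequences with sum zero. Summation by parts gives \(\sum_jG_j\nabla\xi_j=\sum_j(\xi_jH_j-\lambda\xi_j^2)\). We can therefore choose \(Y\), independently of \(\eta\), so that
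\[
(Tt)_j=(\nabla\xi_j)^2+\vartheta-G_j\nabla\xi_j\qquad\text{for all }j.
\]
Then \(F_j\cdot d_j-|d_j|^2=\vartheta+O(\eta^2)\), which is positive on every link when \(\eta\) is small.

Lemma~\ref{lem:realize}(b) gives symmetric matrices \(S_j\succeq I\) with \(S_jd_j=F_j\). Since \(|h_0|\leqslant\varepsilon|d_0|\), part (a) gives a symmetric \(E_0\) with \(E_0d_0=h_0\) and \(\|E_0\|\leqslant\varepsilon\). Part (c) now applies.
\end{proof}

\section{Rings of (Duffing) van der Pol Oscillators}\label{sec:vdp}

We use the planar forms of the DvdP and vdP oscillators from Ref.~\onlinecite{zhang}:
\begin{align}
f(u,v)&=\big(\omega v-\tfrac\alpha3u^3+\gamma u,\ -\omega u-v\big),&&\alpha\geqslant0,\ \gamma<0,\label{eq:dvdp}\\
f(u,v)&=\big(\omega v-\tfrac\alpha3u^3+\gamma u,\ -\omega u\big),&&\alpha>0,\ \gamma>0.\label{eq:vdp}
\end{align}
The first is contracting, and Theorem 4.3 of that paper shows that interactional couplings with positive definite symmetric parts synchronize it. The second is self-sustained.

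\begin{theorem}\label{thm:vdp}
Fix \(N\geqslant3\), \(\alpha\), and \(\gamma\). For \(a>0\), consider rings with \((S_j)_s\succeq aI\) for all \(j\), \(E_j=0\) for \(j\neq0\), and \(\|E_0\|\leqslant a\varepsilon\).

1. Let \(\varepsilon\leqslant\varepsilon_N\), and let \(\omega\) be arbitrary. Every such ring of oscillators (\ref{eq:dvdp}) is completely synchronized. The same holds for (\ref{eq:vdp}) if \(\gamma<4a(1-\varepsilon/\varepsilon_N)\sin^2(\pi/N)\).

2. Let \(\varepsilon>\varepsilon_N\). For every sufficiently large \(a\), there are symmetric coupling matrices of this kind and a frequency \(\omega\), proportional to \(a\), with the following property. For (\ref{eq:dvdp}), almost no solution synchronizes. For (\ref{eq:vdp}), the synchronous limit cycle has a transverse Floquet multiplier outside the unit circle.
\end{theorem}

\begin{proof}
We have \((J_f)_s\preceq-\min\{1,|\gamma|\}I\) for (\ref{eq:dvdp}) and \((J_f)_s\preceq\gamma I\) for (\ref{eq:vdp}). The first statement is thus part 1 of Theorem~\ref{thm:exact} after a rescaling of time.

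For the second, take the couplings, \(\Omega\), and \(\eta\) from the proof of part 2 of that theorem. Let \(\mathcal L\) be the matrix of the ring with nodes \(f(x)=\Omega x\). By Lemma~\ref{lem:realize}(c), its action on the differences has the eigenvalue \(\lambda>0\). Multiply the couplings by \(a\), and put \(\omega=a/\eta\).

For (\ref{eq:dvdp}), the Jacobian of the ring at the origin is \(a\mathcal L+I_N\otimes\diag(\gamma,-1)\). For large \(a\) it has an eigenvalue with positive real part. By the center-stable manifold theorem\cite{shub}, every solution tending to the origin eventually lies in a fixed local \(C^1\) manifold of positive codimension. The initial conditions of these solutions therefore form a null set. On the other hand, along a synchronizing solution each node satisfies \(\dot x_j=f(x_j)+o(1)\). Since \(x\cdot f(x)\leqslant-\min\{1,|\gamma|\}|x|^2\), every synchronizing solution tends to the origin.

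For (\ref{eq:vdp}), let \(u(t)\) be the first coordinate of the limit cycle. Its amplitude tends to \(2\sqrt{\gamma/\alpha}\) in the weakly nonlinear limit \(\omega\to\infty\), and so stays bounded. The variational equation has the matrix \(a\mathcal L+I_N\otimes\diag(\gamma-\alpha u(t)^2,0)\). After rescaling time by \(a\), its action on the differences is a uniformly \(O(1/a)\) perturbation of that of \(\mathcal L\). Choose \(\lambda'\in(0,\lambda)\) different from the real parts of all eigenvalues of \(\mathcal L\). On the differences, \(\mathcal L-\lambda'I\) has an exponential dichotomy with a nontrivial unstable subspace. Such a dichotomy persists, with the same dimensions, under uniformly small perturbations\cite{coppel}. Hence, for large \(a\), the variational equation for the differences has an exponentially growing solution.
\end{proof}

\begin{example}
We have \(\varepsilon_N<1\) for \(N\geqslant16\). For such \(N\) and \(\varepsilon_N<\varepsilon<1\), all coupling matrices in the counterexamples of Theorems~\ref{thm:exact} and~\ref{thm:vdp} are positive definite. For \(N=10^4\) we have \(\varepsilon_N\approx0.0346\). Every DvdP ring in Theorem~\ref{thm:vdp} with \(\|E_0\|\leqslant0.034a\) is then completely synchronized, while some with \(\|E_0\|\leqslant0.035a\) fail to synchronize from almost every initial condition.
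\end{example}

\appendix

\section{Proofs of Propositions \ref{prop:schur} and \ref{prop:equal}}\label{app:props}

\subsection{Proof of Proposition \ref{prop:schur}}

\begin{proof}
By the Schur complement lemma, the hypothesis implies
\[
\mathcal M=\begin{pmatrix}P_s&-\frac12(P+Q^T)\\-\frac12(Q+P^T)&Q_s\end{pmatrix}\succeq0.
\]
The quadratic form of \(\mathcal M\) vanishes on every vector \((v,v)\). Since \(\mathcal M\succeq0\), these vectors lie in its kernel. The first block row gives \(\frac12(P^T-Q^T)v=0\) for all \(v\).
\end{proof}

\subsection{Proof of Proposition \ref{prop:equal}}

\begin{proof}
Put \(w_j=x_j-x_{1-j}\). Then \(\sum_jw_j=0\). Since \(h_j=h_{1-j}\),
\[
\dot w_j=f(x_j)-f(x_{1-j})+S(w_{j+1}-2w_j+w_{j-1}).
\]
By (\ref{eq:onesided}), \(S_s\succ0\), and the spectral gap of the cycle, \(\sum_j|w_j|^2\) decays exponentially. So do \(d_0=w_1\) and the sources \(h_j\). It now follows from (\ref{eq:variance}) that \(W\to0\).
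\end{proof}

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:realize}}\label{app:realize}

\begin{proof}
(a) If \(e=0\), take the zero matrix. Otherwise some reflection, or the identity, maps \(d/|d|\) to \(e/|e|\). Multiply it by \(|e|/|d|\).

(b) With \(e=F-d\) we have \(e\cdot d>0\). Take \(S=I+ee^T/(e\cdot d)\).

(c) The ring is linear and leaves the subspace of synchronous states invariant, so it induces a linear system on the differences. At the given configuration, \(\dot x_j-(\lambda-\lambda')x_j\) does not depend on \(j\). Thus \(\dot d_j=(\lambda-\lambda')d_j\), and \((d_j)\) is a nonzero eigenvector. For \(\lambda'=\lambda/2\), a corresponding left eigenvector defines a nonzero linear functional of the differences that evolves as \(e^{\lambda t/2}\) times its initial value. This initial value is nonzero outside a hyperplane.
\end{proof}

\subsection{Proof of Lemma \ref{lem:link}}\label{app:link}

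\begin{proof}
By homogeneity we may take \(z=2r+q\) and \(z'=2r-q\). Then \(z'u'-zu=2r(d-b)\), where \(b=q(u+u')/(2r)\). Applying Young's inequality to \((F-d)\cdot(d-b)\), and using \(\kappa^2=1-p^2\), we get
\begin{align*}
F\cdot(d-b)&\geqslant d\cdot(d-b)-\frac{\kappa^2|d|^2}{2(1+q)}-\frac{1+q}{2}|d-b|^2\\
&=\frac{p^2-q^2}{2(1+q)}|d|^2+q\,d\cdot b-\frac{1+q}{2}|b|^2.
\end{align*}
After multiplication by \(2r\), the first term is at least \(\frac14(p^2-q^2)z'|d|^2\). The other two become
\[
q^2\Big(|u'|^2-|u|^2-(1+q)\frac{|u+u'|^2}{4r}\Big).
\]
The Cauchy--Schwarz inequality gives
\[
\frac{|u+u'|^2}{4r}\leqslant\frac{|u|^2}{2r-1}+\frac{|u'|^2}{2r+1}.
\]
These two terms are therefore at least
\[
q^2\Big(\frac{2r-q}{2r+1}|u'|^2-\frac{2r+q}{2r-1}|u|^2\Big),
\]
as required.
\end{proof}

\subsection{Proof of Lemma \ref{lem:profile}}\label{app:profile}

\begin{proof}
Let \(\mu=p^{-1/2}e^{-\ii\pi/4}\). For \(t>0\), let \(k(t)\) be a nonzero multiple of the modified Bessel function \(K_{p/2}(\mu t)\). It satisfies
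\begin{equation}\label{eq:bessel}
t^2k''+tk'=\Big(\frac{p^2}{4}-\frac{\ii t^2}{p}\Big)k.
\end{equation}
We use two standard facts (Secs.~10.25, 10.27, and 10.40 of Ref.~\onlinecite{nist}). Since \(\re\mu>0\), the function \(k\) and its derivatives decay exponentially as \(t\to\infty\). Since \(p/2\) is not an integer,
\[
k(t)=t^{-p/2}P(t^2)+t^{p/2}Q(t^2)
\]
with entire functions \(P,Q\) and \(P(0)\neq0\). Normalize \(P(0)=1\), and define
\[
w=t^{1+p/2}k=tP(t^2)+t^{1+p}Q(t^2),
\]
\begin{equation}\label{eq:Phi}
\Phi=-pw'+p(1+p)\frac wt=p\,t^{p/2}\Big(\frac p2k-tk'\Big).
\end{equation}
Differentiating the last expression and using (\ref{eq:bessel}) gives \(\Phi'=\ii w\). As \(t\to0\), we have \(\Phi\to p^2\), \(\Phi'\to0\), \(\Phi''\to\ii\), and \(\Phi'''=O(t^{p-1})\). The even extension of \(\Phi\) is therefore \(C^2\) and satisfies (\ref{eq:decay}).

Since \(-\ii\Phi''=w'\) for \(t>0\),
\[
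\sigma=\kappa^2|w'|^2-|\Phi-w'|^2=2(1+p)\re(\Phi\overline{w'})-|\Phi+pw'|^2.
\]
Put \(\zeta=|k|^2\). By (\ref{eq:Phi}),
\[
|\Phi+pw'|^2=p^2(1+p)^2t^p\zeta,\qquad
\re(\Phi\overline w)=\frac p2\,t^{1+p}(p\zeta-t\zeta').
\]
Because \(\re(\Phi'\overline w)=0\), differentiating the second identity gives
\[
\re(\Phi\overline{w'})=\frac p2\,t^p\big(p(1+p)\zeta-(t^2\zeta')'\big).
\]
Hence \(\sigma=-p(1+p)\,t^p(t^2\zeta')'\). Near \(0\) we have \(t^2\zeta'=O(t^{1-p})\), so for \(t>0\)
\[
B(t)=t^{p-1}\int_0^t\sigma(s)s^{-p}\,ds=-p(1+p)\,t^{1+p}\zeta'(t).
\]

It remains to find the sign of \(\zeta'\). By (\ref{eq:bessel}),
\[
(t\zeta')'=\frac{p^2}{2t}|k|^2+2t|k'|^2>0,
\]
since \(k\) and \(k'\) cannot vanish together. As \(t\zeta'\to0\) at infinity, we conclude that \(\zeta'<0\). Thus \(B(t)>0\) for \(t>0\), and by evenness for \(t<0\). Finally, \(\sigma(0)=\kappa^2-\kappa^4>0\), so \(B(0)=\sigma(0)/(1-p)>0\).
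\end{proof}

\subsection{Proof of Lemma \ref{lem:poincare}}\label{app:poincare}

\begin{proof}
Define \(\mathbf a,\mathbf b\in\R^N\) by \(a_0=1-1/N\), \(b_0=0\), and
\[
a_j=-\frac1N,\qquad b_j=\frac{2j}{N}-1\qquad(1\leqslant j\leqslant N-1).
\]
These vectors are orthogonal, each has sum zero, and
\[
|\mathbf a|^2=\frac{N-1}{N},\qquad|\mathbf b|^2=\frac{(N-1)(N-2)}{3N},\qquad
\frac{2}{|\mathbf a||\mathbf b|}=\varepsilon_N.
\]
Since \(\sum_jd_j=0\), we have \(d_0=\sum_ja_jd_j\). Summation by parts gives \(x_0+x_1-2\bar x=\sum_jb_jd_j\). Bessel's inequality, applied to each coordinate, yields
\[
\sum_j|d_j|^2\geqslant\frac{|d_0|^2}{|\mathbf a|^2}+\frac{|x_0+x_1-2\bar x|^2}{|\mathbf b|^2}
\geqslant\varepsilon_N|d_0|\,|x_0+x_1-2\bar x|.
\]
Both inequalities are equalities for the scalar configuration with mean zero and differences \(d_j=a_j/|\mathbf a|+b_j/|\mathbf b|\). It has \(d_0=|\mathbf a|\) and \(x_0+x_1=|\mathbf b|\).
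\end{proof}

\end{document}
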